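# Distribution-Free Inference in Factorial Designs: The Linear Hypotheses That Nonparametric Effects Can Express

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank procedures for factorial designs test hypotheses about nonparametric effects, and these generally differ from the hypotheses of the linear model. We determine exactly when the difference can be avoided. For every linear hypothesis on an unknown monotone scale, we characterize the unbiasedly estimable effects that vanish under it, and hence its distribution-free tests. The hypothesis can be expressed by finitely many such effects, or has a strictly unbiased test, if and only if it is generated by equations $\mu_i-\mu_j=\mu_k-\mu_l$. Mann–Whitney effects then suffice. Two-way interactions are of this kind. Main effects averaged over at least three levels and interactions of three or more factors are not. For these we prove more: even with standard normal errors, every similar or unbiased rank test has constant power, at all sample sizes. An extension covers general score functions. Estimable effects can reproduce the whole ANOVA table only in the one-way and the $2\times2$ layout, where the unweighted relative effects do so.

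## 1 Introduction

Main effects and interactions are defined by linear contrasts of location parameters, whereas rank procedures use only the ordering of the data. For two samples there is no conflict. In a shift model the Mann–Whitney effect $w_{12}=\int F_1\,dF_2$ equals $\frac12$ exactly when the locations agree, whatever the error distribution and the scale of measurement.

Attempts to extend this agreement to factorial designs have a long history. Conover and Iman (1981) advocated the analysis of variance of the ranks. Its failures were analysed by Brunner and Neumann (1986), Akritas (1990) and Thompson (1991). Akritas and Arnold (1994) replaced the linear hypotheses $C\mu=0$ by hypotheses $C\mathbf F=0$ about the distribution functions. Brunner, Konietschke, Pauly and Puri (2017) developed tests of $Cp=0$, where
$$p_i=\int G\,dF_i,\qquad G=\frac1d\sum_{j=1}^dF_j,$$
are the unweighted relative effects. These do not depend on the sample sizes, and they remove a spurious interaction that ordinary ranks produce in unbalanced $2\times2$ designs (Brunner et al., 2018).

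In larger designs the two kinds of hypotheses still differ, as Table 1 shows. In Setting 1 the row means of $\mu$ agree, but those of $p$ are 0.517 and 0.483. In Setting 2 the means are additive, but the rows of $p$ differ by 0.19, 0.23 and 0.19.

**Table 1.** Unweighted relative effects in a $2\times3$ design with $F_{ij}=N(\mu_{ij},1)$.

| | Row | $\mu_{i1},\mu_{i2},\mu_{i3}$ | $p_{i1},p_{i2},p_{i3}$ |
|---|---|---|---|
| Setting 1 | 1 | 0, 0, 0 | 0.517, 0.517, 0.517 |
| | 2 | −1, −1, 2 | 0.289, 0.289, 0.872 |
| Setting 2 | 1 | 0, 1, 2 | 0.192, 0.386, 0.614 |
| | 2 | 1, 2, 3 | 0.386, 0.614, 0.808 |

The second discrepancy can be avoided by comparing Mann–Whitney effects, following Patel and Hoel (1973); see also De Neve and Thas (2017). One might expect that a suitable effect also avoids the first. We show that no unbiasedly estimable effect does, however complicated its kernel. More generally, we decide the question for every linear hypothesis. For all standard factorial hypotheses we show that the answer for rank tests stays the same when the errors are known to be normal.

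To our knowledge, the earlier negative results on this problem concern particular statistics. The closest result about all statistics is the theorem of Lehmann and Stein (1949) that similar tests for identical distributions are permutation tests. It corresponds to the case without nuisance effects. Our first proof is inspired by the expansion of functions of an ordering into products of step functions (Varchenko and Gelfand, 1987). The proof for normal errors uses iterated integrals and Lie series (Chen, 1957; Ree, 1958).

Section 2 introduces the model. Section 3 identifies the nonparametric counterpart of a linear hypothesis, and Section 4 contains the results on tests. General scores are treated in Section 5 and particular layouts in Section 6. The scope of the results is discussed in Section 7. The proofs are collected in the Appendix.

## 2 Notations and Statistical Model

Let $\mathcal F$ be the class of distribution functions with a continuous positive density on $\mathbb R$. We observe independent variables
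$$X_{ik}\sim F_i\in\mathcal F,\qquad i=1,\dots,d;\quad k=1,\dots,n_i,$$
and write $\mathbf F=(F_1,\dots,F_d)'$ and $N=\sum n_i$. The *shift model* is
$$X_{ik}=h(\mu_i+\epsilon_{ik}),\qquad \epsilon_{ik}\sim F\in\mathcal F,\tag{2.1}$$
where $F$ is unknown and $h$ is an unknown increasing diffeomorphism of $\mathbb R$. Ranks do not depend on $h$. For rank statistics, (2.1) is therefore the ordinary linear model.

An *estimable effect* is a functional $\theta(\mathbf F)=E(T)$, where $T$ is a bounded measurable statistic for some fixed sample sizes. It is a *rank effect* if $T$ depends only on the ranks. Examples are $w_{ji}=\int F_j\,dF_i$, the $p_i$, and the probability of any rank pattern. Polynomials in estimable effects are estimable, since kernels can be evaluated on disjoint observations.

Let $C\ne0$ be a contrast matrix with row space $\mathcal C$. The hypothesis $H_0^\mu(C)$ states that (2.1) holds with $C\mu=0$. A test, possibly randomized, is *distribution-free* if its rejection probability equals $\alpha\in(0,1)$ throughout $H_0^\mu(C)$. Power is continuous in $\mu$, so every unbiased test is distribution-free. An unbiased test is *strictly unbiased* if its power exceeds $\alpha$ in every shift model with $C\mu\neq0$.

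Let $e_1,\dots,e_d$ be the unit vectors. We call
$$e_i-e_j-e_k+e_l\tag{2.2}$$
an *elementary contrast*. Indices may coincide, so $e_i-e_j$ and $e_i-2e_j+e_l$ are included. Let $\mathcal C_0$ be the span of the elementary contrasts that lie in $\mathcal C$.

A solution of $C\mu=0$ is *generic* if $\mu_i-\mu_j=\mu_k-\mu_l$ holds only when (2.2) lies in $\mathcal C$. This excludes finitely many proper subspaces of the solution space.

## 3 Structural Results

In the shift model, the ordinal dominance (ROC) curve of two groups is
$$F_j\circ F_i^{-1}(u)=F\big(F^{-1}(u)+\mu_i-\mu_j\big).$$
Thus $H_0^\mu(C)$ implies the fully nonparametric hypothesis
$$H_0^R(C):\quad F_j\circ F_i^{-1}=F_l\circ F_k^{-1}\quad\text{whenever } e_i-e_j-e_k+e_l\in\mathcal C.\tag{3.1}$$
Every shift model with $\mu\perp\mathcal C_0$ also satisfies (3.1). Our first theorem says that estimable effects retain nothing more of the linear hypothesis.

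**Theorem 3.1 (Nonparametric Closure).** *Let $\theta$ be an estimable effect and let $\mu$ be generic. The following are equivalent.*

*(a) $\theta=0$ in model (2.1) for this $\mu$ and all $F$ and $h$.*

*(b) $\theta=0$ throughout $H_0^\mu(C)$.*

*(c) $\theta=0$ throughout $H_0^R(C)$.*

*Moreover, if $\mathbf F$ violates $H_0^R(C)$, then some rank effect with these properties has $\theta(\mathbf F)\ne0$.*

Hence $H_0^R(C)$ is the smallest hypothesis that contains $H_0^\mu(C)$ and can be written as a system of equations in estimable effects. The two hypotheses have the same distribution-free tests. By (a), knowing generic nuisance effects would not provide any further tests.

If $\mathcal C_0=\{0\}$, then (3.1) is no restriction. Every distribution-free test then has power exactly $\alpha$ against every $\mathbf F\in\mathcal F^d$.

## 4 Effects and Tests

We can now characterize the hypotheses for which the two-sample situation persists.

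**Theorem 4.1 (Dichotomy).** *In the shift model the following are equivalent.*

*(a) $\mathcal C=\mathcal C_0$.*

*(b) $C\mu=0$ is equivalent to a system of equations $w_{ji}=w_{lk}$.*

*(c) The values of some finite family of estimable effects determine whether $C\mu=0$.*

*(d) For some sample sizes there is a strictly unbiased rank test.*

*(e) For some sample sizes there is a strictly unbiased test.*

*In this case the tests in (d) can be chosen to be consistent as $\min n_i\to\infty$.*

Statement (c) allows arbitrary nonlinear functions of the effects. In particular, suppose that $\mathcal C\ne\mathcal C_0$ and fix any sample sizes. Then there are two linear models, one satisfying the hypothesis and one violating it, with exactly the same distribution of the rank vector.

These results use the freedom to vary $F$. Under normality a similar test has to satisfy far fewer conditions, and the completeness argument behind Theorem 3.1 is unavailable. The obstruction nevertheless remains.

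**Theorem 4.2 (Normal Errors).** *Suppose that every nonzero vector in $\mathcal C$ has at least three positive entries. Let $X_{ik}\sim N(\mu_i,1)$, with arbitrary sample sizes. If the expectation of a rank statistic is constant on $\{\mu:C\mu=0\}$, then it is constant on $\mathbb R^d$. In particular, every similar or unbiased rank test of $C\mu=0$ in this model has power identically $\alpha$.*

The expectation is analytic in $\mu$. It is therefore enough to assume constancy on a nonempty open subset of $\{C\mu=0\}$, for example for small nuisance effects.

## 5 Extensions to General Scores

The functionals estimated by normal scores or logrank statistics are not estimable effects in the sense of Section 2. They are covered by a first-order version of Theorem 3.1.

Call a functional $\theta$ on $\mathcal F^d$ *smooth* if there are functions $\omega_{ij}(\mathbf F,y)=-\omega_{ji}(\mathbf F,y)$, continuous in $y$, with two properties. First,
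$$\frac{d}{ds}\theta(\mathbf F+s\mathbf b)\Big|_{s=0}=\sum_{i,j}\int\omega_{ij}(\mathbf F,y)\,b_j(y)\,dF_i(y)\tag{5.1}$$
for all compactly supported $C^1$ functions $b_1,\dots,b_d$. Second, $\omega_{ij}(\mathbf F^{(m)},y)\to\omega_{ij}(\mathbf F,y)$ whenever $\mathbf F^{(m)}\to\mathbf F$ uniformly and $\mathbf F^{(m)}=\mathbf F$ outside a fixed bounded interval.

Integration by parts shows that a finite-valued functional $\sum_i\int J_i(\mathbf F)\,dF_i$ with scores $J_i\in C^1((0,1)^d)$ is smooth, with
$$\omega_{ij}(\mathbf F,y)=(\partial_jJ_i-\partial_iJ_j)(\mathbf F(y)).\tag{5.2}$$
So is any $C^1$ function of finitely many such functionals, for instance a contrast of the logits or probits of the $w_{ji}$.

**Theorem 5.1 (General Scores).** *Let $\theta$ be smooth and vanish under $H_0^\mu(C)$. Let $F_i=F(\cdot-\mu_i)$ with $F\in\mathcal F$ and generic $\mu$. Then, for all real $t$ and $x$,*
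$$\sum_{(i,j):\ \mu_i-\mu_j=t}\omega_{ij}(\mathbf F,x+\mu_j)=0.\tag{5.3}$$
*If $\mathcal C_0=\{0\}$, all $\omega_{ij}(\mathbf F,\cdot)$ vanish identically.*

In the last case, a smooth functional that is correctly centred under the hypothesis has derivative zero at every generic null model. The linear term on which the usual normal approximation rests is then absent, whatever scores or link function are chosen.

## 6 Specific Designs

A standard factorial hypothesis matrix is a Kronecker product with one term for each factor. For a factor with $a\geq2$ levels, this term is:

- the centring matrix $P_a$, if the factor is tested;
- $\frac1a\mathbf 1_a'$, if the factor is averaged over;
- the identity $I_a$, if the hypothesis is stated at each of its levels.

Let $s\ge1$ be the number of tested factors and $q$ the number of level combinations averaged over, with $q=1$ if there is no averaging. Put $\tau=2^{s-1}q$.

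**Corollary 6.1 (Factorial Hypotheses).** *If $\tau\le2$, all statements of Theorem 4.1 hold. If $\tau\ge3$, every distribution-free test has power $\alpha$ on all of $\mathcal F^d$, and Theorem 4.2 applies.*

**Table 2.** Existence of distribution-free tests with nonconstant power. For rank tests, the answers are the same when the errors are known to be normal.

| Hypothesis | $\tau$ | Test exists |
|---|---|---|
| One-way, nested or simple main effect | 1 | yes |
| Interaction in an $a\times b$ design | 2 | yes |
| Main effect $A$ in an $a\times b$ design | $b$ | exactly when $b=2$ |
| Interaction $AB$ in an $a\times b\times c$ design | $2c$ | no |
| Interaction of $s\ge3$ factors | $\ge4$ | no |

For the two-way interaction, (3.1) states that $F_{il}\circ F_{ij}^{-1}$ does not depend on the row $i$, and that $F_{kj}\circ F_{ij}^{-1}$ does not depend on the column $j$. These are the changes-in-changes condition of Athey and Imbens (2006) and its reverse. Theorem 3.1 identifies their conjunction as the nonparametric counterpart of additivity.

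We next ask whether one vector of cell effects can take the place of $\mu$.

**Corollary 6.2 (Cell Effects).** *Consider a complete crossed design. A vector $\theta$ of estimable effects such that, in the shift model,*
$$C\theta=0\iff C\mu=0\quad\text{for every main effect and interaction}$$
*exists if and only if the design is one-way or $2\times2$. In these designs $\theta=p$ has this property. In all others no vector of rank effects has it, even for standard normal errors.*

The last corollary concerns the interaction alone. It extends the restriction to $2\times2$ designs found by Thompson (1991) for Wilcoxon scores, and it characterizes the interaction contrast of the unweighted effects.

**Corollary 6.3 (Rank Transforms).** *In an $a\times b$ design, let $\theta_{ij}=\int\psi(H)\,dF_{ij}$. Here $H=\sum\pi_{ij}F_{ij}$ has positive weights summing to one, and $\psi$ is integrable on $(0,1)$ with a continuous positive derivative. Then $\theta$ is additive in every additive shift model if and only if*
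$$a=b=2,\qquad\pi_{11}=\pi_{22},\qquad\pi_{12}=\pi_{21},\qquad\psi\text{ is affine}.$$
*In that case the interaction contrast of $\theta$ is a multiple of that of $p$.*

## 7 Discussion

The difference between $Cp=0$ and $C\mu=0$ does not come from a poor choice of effects. Whenever estimable effects can reproduce the complete ANOVA table, the unweighted relative effects already do. For a single hypothesis, Mann–Whitney effects suffice whenever any finite family of estimable effects does.

The negative results concern exact similarity, unbiasedness, and estimable or smooth effects. They do not exclude conservative or approximately similar tests. They also leave room for aligned ranks on a known scale (Hodges and Lehmann, 1962), and for longer compositions of quantile and distribution functions, such as those of Akbari and Kiyavash (2024).

The test constructed for Theorem 4.1 establishes existence and is not claimed to be efficient. Under normal errors all standard factorial hypotheses are settled, but some other contrasts, such as $3\mu_1-\mu_2-\mu_3-\mu_4$, remain open. For unknown $F$, Theorem 4.1 covers these too.

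## 8 Appendix

### A combinatorial lemma

Fix distinct numbers $\mu_1,\dots,\mu_d$. An *array* is a real $d\times N$ matrix $y$ with distinct entries.

- It is *additive* if its entries are ordered like the numbers $\mu_i+x_a$, for some $x_1,\dots,x_N$.
- It is *consistent* if, for any columns $a\ne b$, the truth of $y_{ia}<y_{jb}$ depends on $(i,j)$ only through $\mu_i-\mu_j$.

A function of a matrix is *transversal* if it is a finite sum of bounded functions, each of which uses only one entry from each column.

**Lemma 8.1.** *Let $Y\subset\mathbb R$ be dense. A transversal function on $Y^{d\times N}$ that vanishes on all additive arrays vanishes on all consistent arrays.*

*Proof.* We use induction on $N$, for all $Y$ simultaneously. The case $N=0$ is trivial. Write the function as
$$\Psi(y,z)=\sum_i\Psi_i(y,z_i),$$
where $y$ consists of the first $N-1$ columns and $z$ is the last.

First let $y$ be additive, with associated numbers $x_1,\dots,x_{N-1}$. Perturb these so that the numbers $x_a+t$ are distinct, where $t$ ranges over the distinct values of $\mu_j-\mu_i$. The entries of $y$ cut the line into open gaps, which correspond to the gaps of the numbers $\mu_j+x_a$. Let $x$ differ from all $x_a+t$. The array $(y,z)$ is additive if each $z_i$ lies in the gap corresponding to $\mu_i+x$ and the $z_i$ are ordered like the $\mu_i$.

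By choice of $x$, the entry $z_i$ can be placed in any gap. Given two points of $Y$ in that gap, the other entries of $z$ can be chosen so that either point may serve as $z_i$. Hence $\Psi_i(y,\cdot)$ is constant on each gap. For $v\in Y$ not an entry of $y$, we can therefore write
$$\Psi_i(y,v)=B_i(y)+\sum_{a<N}\sum_jJ_{ija}(y)\,\mathbb I\{y_{ja}<v\}.\tag{8.1}$$
Substitution gives
$$\sum_iB_i+\sum_{a,i,j}J_{ija}\,\mathbb I\{x_a+\mu_j-\mu_i<x\}=0$$
for all but finitely many $x$. Consequently
$$\sum_iB_i(y)=0,\qquad\sum_{(i,j):\ \mu_j-\mu_i=t}J_{ija}(y)=0\quad\text{for all }a,t.\tag{8.2}$$

We now extend the coefficients to all matrices $y$. Let LIM be a Banach limit. Put $B_i(y)=\operatorname{LIM}\Psi_i(y,v_m)$ for a fixed sequence $v_m\to-\infty$ in $Y$.

For each $v\in Y$, fix sequences $v_m^-<v<v_m^+<v_m^*$ in $Y$ that converge to $v$. Take $v=y_{ja}$, let $y^m$ be $y$ with this entry replaced by $v_m^*$, and put
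$$J_{ija}(y)=\operatorname{LIM}\big\{\Psi_i(y,v_m^+)-\Psi_i(y,v_m^-)-\Psi_i(y^m,v_m^+)+\Psi_i(y^m,v_m^-)\big\}.$$
If $y$ is additive and $m$ is large, then $y^m$ is additive and $v_m^\pm$ lie in the same gap of $y^m$. So these definitions agree with (8.1).

Both $B_i$ and $J_{ija}$ are transversal. In the double difference, all summands of $\Psi_i$ that do not use $y_{ja}$ cancel. Thus $J_{ija}$ depends on column $a$ only through $y_{ja}$, and $J_{ija}(y)\mathbb I\{y_{ja}<v\}$ is transversal too.

The induction hypothesis now extends (8.2) to all consistent $y$. Applied to the dense set $Y\setminus\{v\}$, it does the same for (8.1). Finally, if $(y,z)$ is consistent, then $\mathbb I\{y_{ja}<z_i\}$ depends only on $a$ and $\mu_j-\mu_i$. Equations (8.1) and (8.2) give $\Psi(y,z)=0$. $\square$

### Proof of Theorem 3.1

Clearly (c) implies (b), and (b) implies (a). Assume (a), with $\theta=E(T)$.

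If $\mu_i=\mu_j$, then $F_i=F_j$ both in (a) and under $H_0^R(C)$. We pool such groups and so assume that the $\mu_i$ are distinct. Let $g(r)$ be the group of the $r$th argument of $T$, and define the transversal function
$$\Psi(y)=\frac1{N!}\sum_\sigma T\big(y_{g(1)\sigma(1)},\dots,y_{g(N)\sigma(N)}\big),\tag{8.3}$$
where $\sigma$ runs over all permutations. If the columns of $y$ are independent, each with marginals $F_1,\dots,F_d$, then $E\Psi(y)=\theta(\mathbf F)$.

*Additive arrays.* Fix $h$. The bounded symmetric function $x\mapsto\Psi((h(\mu_i+x_a))_{i,a})$ has integral zero under $F^{\otimes N}$ for every $F\in\mathcal F$. By polarization, its integral against every product of densities from $\mathcal F$ is zero. Hence it vanishes almost everywhere.

Given an additive array $y$ with associated numbers $x_a$, choose $h$ such that $h(\mu_i+x_a+s)=y_{ia}+s$ for all small $|s|$. Then $\Psi((y_{ia}+s_a)_{i,a})=0$ for almost all small $s\in\mathbb R^N$. For almost every $y$, all arguments in (8.3) are Lebesgue points of $T$. Averaging over shrinking balls shows that $\Psi=0$ at almost every additive array.

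*Consistent arrays.* Let $Y$ consist of an infinite sequence of independent standard normal variables. Almost surely, $Y$ is dense and $\Psi$ vanishes on the countably many additive arrays with entries in $Y$. By Lemma 8.1, it vanishes on the array formed by the first $dN$ variables whenever that array is consistent. Thus $\Psi=0$ at almost every consistent array.

*Conclusion.* Let $\mathbf F$ satisfy $H_0^R(C)$ and put
$$y^\delta_{ia}=F_i^{-1}(U_a)+\delta Z_{ia},$$
with independent uniform $U_a$ and standard normal $Z_{ia}$. For $a\ne b$, the inequality $y^0_{ia}<y^0_{jb}$ means $F_j(F_i^{-1}(U_a))<U_b$, and ties have probability zero. By (3.1) and genericity, this inequality depends on $(i,j)$ only through $\mu_i-\mu_j$.

So $y^\delta$ is consistent with probability tending to one as $\delta\downarrow0$. It has a density, and hence $E\Psi(y^\delta)\to0$. Its marginals converge to the $F_i$ in total variation, so also $E\Psi(y^\delta)\to\theta(\mathbf F)$. This proves (c).

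For the last assertion, consider the rank effects
$$\int F_j^m\,dF_i=\int_0^1(F_j\circ F_i^{-1})^m\,du,\qquad m\ge1.$$
They determine the increasing function $F_j\circ F_i^{-1}$. If an equation in (3.1) fails, then $\int F_j^m\,dF_i-\int F_l^m\,dF_k\neq0$ for some $m$. $\square$

### Proof of Theorem 4.1

In the shift model, $w_{ji}$ is a strictly increasing function of $\mu_i-\mu_j$, the same for all pairs. So (a) implies (b), which implies (c).

*(a) implies (d).* Take a basis of $\mathcal C$ consisting of $r$ elementary contrasts. For the contrast (2.2), compute $\mathbb I\{X_j<X_i\}-\mathbb I\{X_l<X_k\}$ from four different observations. Count $+1$ as a success and $-1$ as a failure, and decide $0$ by a fair coin. The success probability is $\frac12+\frac12(w_{ji}-w_{lk})$.

Repeat this $m\ge2$ times for each contrast, always with new observations. Apply to each contrast the equal-tailed randomized binomial test of size $1-(1-\alpha)^{1/r}$. These tests are independent, strictly unbiased, and consistent as $m\to\infty$. The test that rejects when at least one of them rejects has the required properties.

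Trivially (d) implies (e). By Theorem 3.1, an unbiased test has power $\alpha$ whenever $\mu\perp\mathcal C_0$. So (e) implies (a).

*(c) implies (a).* Let $\Pi_\nu(F)$ be the vector of the given effects in the model $F_i=F(\cdot-\nu_i)$. Fix a generic $\mu$, and let $V$ be the real Zariski closure of $\Pi_\mu(\mathcal F)$. Applying Theorem 3.1 to polynomials in the effects gives
$$\Pi_\nu(\mathcal F)\subset V\quad\text{for all }\nu\perp\mathcal C_0.\tag{8.4}$$

Let $\Delta$ be a simplex of mixtures of finitely many members of $\mathcal F$. On $\Delta$, the map $\Pi_\mu$ is polynomial in the weights. The Zariski closure $V_\Delta$ of its image is therefore irreducible, and its dimension is the maximal rank of the derivative. Proper algebraic subsets of $V_\Delta$, including its singular set, have smaller dimension (Bochnak et al., 1998, Sections 2.8 and 3.3).

Choose $\Delta$ with $k=\dim V_\Delta$ maximal. Enlarging $\Delta$ cannot change $V_\Delta$, so $V_\Delta=V$. Choose an interior point $F$ of $\Delta$ at which the rank is $k$ and whose image is nonsingular. Near that image, $V$ is a $k$-dimensional manifold. Hence $\Pi_\mu$ maps a small closed $k$-ball in $\Delta$, centred at $F$, homeomorphically onto a neighbourhood of $\Pi_\mu(F)$ in $V$.

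As $\nu\to\mu$, we have $\Pi_\nu\to\Pi_\mu$ uniformly on this ball. By (8.4) and Brouwer's theorem, for every $\nu\perp\mathcal C_0$ close to $\mu$ there is an $\tilde F$ with $\Pi_\nu(\tilde F)=\Pi_\mu(F)$. If $\mathcal C\neq\mathcal C_0$, we can choose $\nu$ with $C\nu\ne0$, and (c) fails. $\square$

### Proof of Theorem 4.2

We show that the rank probabilities are polynomials in two-sample quantities and in further coordinates, and that the latter remain algebraically independent under the hypothesis. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Step 1: Iterated integrals.** Put $I_\emptyset=1$ and
$$I_{\lambda_1\dots\lambda_m}(t)=\int_0^t\lambda_1\varphi(\lambda_1s)\,I_{\lambda_2\dots\lambda_m}(s)\,ds.$$
These functions are odd in each index. The product of two is the sum over all shuffles of their index words, as differentiation and induction show. Their span $\mathcal I$ is thus an algebra.

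The functions with positive indices are linearly independent, even over the field $K$ generated by $\mathbb R$, $t$ and all $e^{ct^2}$, $c\in\mathbb R$. To see this we use the standard argument of a minimal relation; compare Deneufchâtel et al. (2011).

Suppose $\sum_vk_vI_v=0$ is a nontrivial relation. Choose one whose greatest word length $m\ge1$ is minimal, and with as few words of that length as possible. Normalize the coefficient of one such word to 1. The differentiated relation must then be trivial, so
$$k_v'+\sum_\lambda\lambda\varphi(\lambda t)\,k_{\lambda v}=0\quad\text{for every word }v.$$
The coefficients of the words of length $m$ are therefore constant. A suitable $v$ of length $m-1$ now shows that a nontrivial real combination of the functions $1-\Phi(\lambda t)$ belongs to $K$.

As $t\to\infty$, a nonzero element of $K$ has the form $e^{ct^2}\{R(t)+O(e^{-\varepsilon t^2})\}$, with $R\neq0$ rational and $\varepsilon>0$. In our combination the smallest $\lambda$ dominates, and the corresponding factor has the divergent asymptotic series of Mills' ratio. A rational function has a convergent expansion at infinity, so this is a contradiction.

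It follows that the derivative of each $A\in\mathcal I$ has a unique representation
$$A'(t)=\sum_{\lambda>0}\lambda\varphi(\lambda t)\,(\partial_\lambda A)(t),\qquad\partial_\lambda A\in\mathcal I,$$
as a finite sum. The operator $\partial_\lambda$ deletes an initial index $\lambda$ and annihilates all other positive words. By uniqueness it obeys the product rule.

**Step 2: Normal rank probabilities.** A *cluster* is a nonzero vector $u\in\mathbb N_0^d$. Put $|u|=\sum u_i$ and $\bar\nu_u=u'\nu/|u|$ for $\nu\in\mathbb R^d$. Two clusters define the linear *cluster form*
$$\ell_{u,v}(\nu)=\frac{\bar\nu_v-\bar\nu_u}{\sqrt{1/|u|+1/|v|}}.$$
For a sequence $W=(u_1,\dots,u_k)$ of clusters, let $P_W(\nu)$ be the probability that independent $N(\bar\nu_{u_a},1/|u_a|)$ variables occur in increasing order.

Given that two neighbouring variables are equal, their common value has the normal distribution belonging to the sum of their clusters. Differentiating with respect to the means of the successive differences therefore yields
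$$\frac d{dt}P_W(t\nu)=\sum_{a=1}^{k-1}\ell_a\,\varphi(t\ell_a)\,P_{W/a}(t\nu),\qquad\ell_a=\ell_{u_a,u_{a+1}}(\nu).\tag{8.5}$$
Here $W/a$ is obtained by merging $u_a$ and $u_{a+1}$ into their sum. By iteration, $P_W(t\nu)$ is a linear combination of the integrals of Step 1. The indices are values of cluster forms, and the coefficients do not depend on $\nu$.

From now on, $W$ denotes a sequence of unit vectors, identified with a word in $1,\dots,d$. Let $\mathcal A$ be the algebra generated by these $P_W$. It contains the expectations of all rank statistics. Let $\mathcal B$ be the subalgebra generated by the $P_W$ whose words use at most two different letters.

**Step 3: Reduction to algebraic independence.** There are countably many cluster forms, including zero. Choose $\mu$ with $C\mu=0$ such that a sum or difference of two of them vanishes at $\mu$ only if it belongs to $\mathcal C$. The assumption on $\mathcal C$ gives the following rule.

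> $(*)$ If a sum or difference of two cluster forms has at most two positive coefficients and vanishes at $\mu$, then it is the zero form.

It suffices to prove that an element of $\mathcal A$ vanishing on the line $\{t\mu\}$ vanishes everywhere. The operators $\partial_\lambda$ will be applied to restrictions to this line.

Call a cluster form a *pair form* if it is a multiple of some $\nu_i-\nu_j$. The expansions of elements of $\mathcal B$ involve only pair forms. By $(*)$, nonzero pair forms that differ by more than a sign have distinct nonzero absolute values at $\mu$. Step 1 thus proves the claim for $\mathcal B$.

Take noncommuting variables $\xi_1,\dots,\xi_d$ and put $S=\sum_WP_W\,\xi_W$, where $\xi_W$ is the monomial of $W$ and $P_\emptyset=1$. Splitting the joint ordering of two independent samples into cases shows that $P_WP_{W'}$ is the sum of the $P$'s over all shuffles of $W$ and $W'$. By the theorem of Ree (1958), this property implies that $\log S$ is a Lie series.

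Let $\mathfrak n_k$ be the span of the Lie brackets of degree $k$ that contain at least three different variables. Let $Z_k$ be the component of $\log S$ in $\mathfrak n_k$. The components with at most two different variables have coefficients in $\mathcal B$. Since $S=\exp(\log S)$, every element of $\mathcal A$ is a polynomial over $\mathcal B$ in the coordinates of $Z_3,Z_4,\dots$, taken in fixed bases. It remains to prove that these coordinates are algebraically independent over $\mathcal B$ on the line.

**Step 4: Derivations.** Consider a word $\gamma=i_1\dots i_k$ of the form
$$\gamma=(ij)^a\,j^b\,l\cdots,\qquad a\ge1,\ b\ge0,\quad i,j,l\text{ distinct},\tag{8.6}$$
where the letters after $l$, if any, are arbitrary. For $s<k$ put $u_s=e_{i_1}+\dots+e_{i_s}$ and
$$\ell_s(\nu)=\sqrt{\frac s{s+1}}\,\big(\nu_{i_{s+1}}-\bar\nu_{u_s}\big),\qquad\lambda_s=|\ell_s(\mu)|.$$
Each $\ell_s$ is a cluster form with exactly one positive coefficient, so $\lambda_s>0$ by $(*)$. Define
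$$D_\gamma=\partial_{\lambda_{k-1}}\cdots\partial_{\lambda_1}.$$

Call the numbers $|\mu_r-\mu_{r'}|/\sqrt2$ *basic*. We claim that $\lambda_s$ is not basic for $s\ge2$. There are two cases.

- If $i_1\dots i_{s+1}$ uses only $i$ and $j$, then $\ell_s=\pm q(\nu_i-\nu_j)/\sqrt{s(s+1)}$ with $1\le q\le(s+1)/2$. Since $q^2/\{s(s+1)\}<\frac12$, the claim follows from $(*)$.
- Otherwise $\ell_s$ has at least three nonzero coefficients. By $(*)$, $\lambda_s$ is then not the absolute value at $\mu$ of any pair form.

The second case occurs for some $s$, so $D_\gamma\mathcal B=0$. By (8.5), $\partial_\lambda\mathcal A=0$ unless $\lambda$ is basic. Repeated use of the product rule thus gives
$$D_\gamma(AB)=(D_\gamma A)B+A(D_\gamma B),\qquad A,B\in\mathcal A.$$
Also $D_\gamma P_W=0$ for words of length less than $k$. Hence
$$D_\gamma Z_m=0\quad(m<k),\qquad D_\gamma Z_k=\sum_{|W|=k}(D_\gamma P_W)\,\xi_W.\tag{8.7}$$

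**Step 5: Evaluation of (8.7).** By (8.5), $D_\gamma P_W$ is a sum over all ways of merging $W$ into one cluster such that the successive forms have absolute values $\lambda_1,\dots,\lambda_{k-1}$ at $\mu$. Each way contributes the product of the signs of these forms.

By $(*)$, the first merger joins $i$ and $j$. No later merger joins two single letters, because no later $\lambda_s$ is basic. So one cluster grows by one letter at a time. Attaching a letter on the left instead of the right reverses the sign. It follows that
$$D_\gamma Z_k=\sum_{\gamma'}\Big(\prod_s\operatorname{sgn}\ell_s'(\mu)\Big)\,[\dots[[\xi_i,\xi_j],\xi_{i_3'}],\dots,\xi_{i_k'}].$$
The sum is over the words $\gamma'=i\,j\,i_3'\dots i_k'$ with the same numbers $\lambda_s$ as $\gamma$, and primes denote the quantities belonging to $\gamma'$.

To find these words, put $r=i_{s+1}$ and $r'=i_{s+1}'$. Equality of the $s$th numbers means that one of the forms
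$$\nu_r-\nu_{r'}-\bar\nu_{u_s}+\bar\nu_{u_s'},\qquad\nu_r+\nu_{r'}-\bar\nu_{u_s}-\bar\nu_{u_s'}$$
vanishes at $\mu$.

- Suppose $u_s'=u_s$. By $(*)$, either $r=r'$, or $u_s$ is a multiple of $e_i+e_j$ and $\{r,r'\}=\{i,j\}$.
- Suppose $u_s'\ne u_s$, that both are supported on $\{i,j\}$, and that exchanging $i$ and $j$ turns one into the other. The first form is then $\nu_r-\nu_{r'}-\delta(\nu_i-\nu_j)$ with $0<|\delta|<1$, which cannot vanish at $\mu$ by $(*)$. The second is $\nu_r+\nu_{r'}-\nu_i-\nu_j$, so $(*)$ gives $\{r,r'\}=\{i,j\}$.

By induction these are the only cases that occur. Thus $\gamma'$ can leave $\gamma$ only when the counts of $i$ and $j$ agree. It then mirrors $\gamma$ until they agree again, and this must happen before $l$ is added.

The words $\gamma'$ are therefore exactly those obtained by reversing some of the last $a-1$ pairs in $(ij)^a$. Each reversal changes two signs. With $\rho_r(y)=[y,\xi_r]$, we obtain
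$$D_\gamma Z_k=\pm\,\rho_{i_k}\cdots\rho_l\,Q^{ij}_{ab},\qquad Q^{ij}_{ab}=\rho_j^{\,b}(\rho_i\rho_j+\rho_j\rho_i)^{a-1}[\xi_i,\xi_j].\tag{8.8}$$

**Step 6: The elements (8.8) span $\mathfrak n_k$.** Their span $\mathfrak v$, taken over all degrees, is an ideal of the free Lie algebra, since the final letters in (8.6) are arbitrary.

Let $\mathfrak d$ be the derived algebra of the free Lie algebra on $\xi_i,\xi_j$. By the Jacobi identity, $\rho_i$ and $\rho_j$ commute on $\mathfrak d/[\mathfrak d,\mathfrak d]$. The elements $Q^{ij}_{ab}$ and $Q^{ji}_{ab}$ therefore span this quotient. By induction on the degree, they generate $\mathfrak d$ as a Lie algebra.

For $l\notin\{i,j\}$, the elements $y$ with $[y,\xi_l]\in\mathfrak v$ form a subalgebra that contains these generators. Hence $[\mathfrak d,\xi_l]\subset\mathfrak v$. Every nonzero left-nested bracket with at least three different variables begins with an element of some $[\mathfrak d,\xi_l]$, and so lies in $\mathfrak v$. Such brackets of degree $k$ span $\mathfrak n_k$.

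**Step 7: Conclusion.** Let $z$ be a coordinate of $Z_k$. By Steps 4 to 6, some linear combination $D$ of the $D_\gamma$ with $|\gamma|=k$ obeys the product rule, satisfies $Dz=1$, and annihilates $\mathcal B$ and all other coordinates of $Z_3,\dots,Z_k$.

Suppose a nonzero polynomial $R$ over $\mathcal B$ in the coordinates vanishes on the line, and choose one of minimal total degree. By Step 3 its degree is positive. Let $z$ be a variable occurring in $R$ for which $k$ is maximal. Applying $D$ shows that $\partial R/\partial z$ also vanishes on the line, which contradicts minimality.

Thus restriction to the line is injective on $\mathcal A$. Apply this to the expectation of the rank statistic minus its constant value under the hypothesis. $\square$

### Proof of Theorem 5.1

Denote the left side of (5.3) by $\Omega_t(F,x)$, and let $f=F'$. For a compactly supported $C^1$ function $b$ and small $|s|$, we have $F+sb\in\mathcal F$. Hence (5.1) vanishes for $b_j=b(\cdot-\mu_j)$. As $b$ is arbitrary,
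$$\sum_t\Omega_t(F,x)\,f(x-t)=0\quad\text{for all }x,\tag{8.9}$$
where the sum is over the distinct differences $\mu_i-\mu_j$.

Fix $x$ and one such difference $t$. Choose continuous positive densities $f_m$ that equal $f$ outside $(x-t-1/m,\,x-t+1/m)$ and satisfy $f_m(x-t)=2f(x-t)$. Their distribution functions converge uniformly to $F$ and agree with it outside a fixed bounded interval. Apply (8.9) to $f_m$, let $m\to\infty$, and subtract (8.9) for $f$. This gives $\Omega_t(F,x)f(x-t)=0$.

If $\mathcal C_0=\{0\}$, each difference with $i\ne j$ comes from a single ordered pair. Also $\omega_{ii}=0$, so all $\omega_{ij}$ vanish. $\square$

### Proofs of the corollaries

*Corollary 6.1.* The space $\mathcal C$ is spanned by Kronecker products of vectors $e_i-e_j$, $\mathbf 1$ and $e_i$. Each product has $\tau$ entries $+1$, $\tau$ entries $-1$, and otherwise zeros. It is elementary if $\tau\le2$.

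A nonzero $s$-way table whose sums along each direction vanish has at least $2^{s-1}$ positive entries. This is clear for $s=1$. For $s>1$, at least two slices are nonzero tables of the same kind, and induction applies. In a vector of $\mathcal C$, each such table is repeated $q$ times. So every nonzero vector of $\mathcal C$ has at least $\tau$ positive entries. If $\tau\ge3$, then $\mathcal C_0=\{0\}$, and Theorems 3.1 and 4.2 apply. $\square$

*Corollary 6.2.* In a shift model the $p_i$ are ordered exactly like the $\mu_i$, which settles the one-way layout. In the $2\times2$ layout each of the three contrasts is, after numbering the cells suitably, $c=(1,-1,-1,1)'$. Then
$$c'p=\tfrac12\{(w_{21}-w_{43})+(w_{31}-w_{42})\},$$
and both differences have the sign of $c'\mu$.

Every other design has a main effect with $q\ge3$. By Corollary 6.1 and Theorem 3.1, the corresponding $C\theta$ would vanish for all distributions. For rank effects and normal errors, Theorem 4.2 shows that it would vanish for all $\mu$. $\square$

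*Corollary 6.3.* Let $c$ be an interaction contrast. By (5.2), the functional $c'\theta$ has
$$\omega_{uv}(\mathbf F,y)=\psi'(H(y))\,(c_u\pi_v-c_v\pi_u)$$
for cells $u,v$. If $u$ and $v$ share neither a row nor a column, then for generic $\mu$ no other pair has the difference $\mu_u-\mu_v$. So (5.3) gives $c_u\pi_v=c_v\pi_u$.

Unless $a=b=2$, we can choose $c$ with $c_u=1$ and $c_v=0$, which is a contradiction. For $a=b=2$ we obtain $\pi_{11}=\pi_{22}$ and $\pi_{12}=\pi_{21}$.

Applying (5.3) to the differences within rows and within columns now shows that $\psi'\circ H$ has the periods $\mu_{22}-\mu_{12}$ and $\mu_{22}-\mu_{21}$. Choose their ratio irrational. By continuity, $\psi'$ is then constant.

Conversely, under the stated conditions $H-G$ is a multiple of $c'\mathbf F$. Since $\int c'\mathbf F\,d(c'\mathbf F)=0$, it follows that $c'\theta=\psi'\cdot c'p$. This vanishes under additivity by Corollary 6.2. $\square$
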